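\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{framed}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{observation}{{\bf Observation}}
\newtheorem{defn}{{\bf Definition}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Rerouting for Throughput and Deadline Guarantees in Multi-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much throughput a wireless network must give up to meet hard end-to-end deadlines. Traffic is fluid and arrives at constant rates, links are bidirectional with capacities within a constant factor of each other, and a link may be divided among flows differently in every slot. Flows can be served on given routes only if no route is longer than its deadline and the links can be activated, on average, often enough to carry their load and at least once per deadline. We prove that these conditions are nearly sufficient once flows may be split and rerouted. Under primary interference, on any $n$-node topology and for any fixed $\eps>0$, a cyclic schedule computable in expected polynomial time carries a $1-\eps$ fraction of every flow within $(\log n)^{O(\log\log n)}$ times its deadline. Without rerouting, this factor can be $\Omega(n)$. For a conflict graph with inductive independence number $\rho$, both guarantees lose a further factor $\rho$. When no routes are given, we approximate the best joint routing and scheduling policy within $O(\rho\log n)$ in rate and $O(\rho\log^4 n)$ in deadline. In that setting, no polynomial-time algorithm combines such deadlines with a constant rate factor below $5/3$, unless NP has quasi-polynomial algorithms.
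\end{abstract}

\section{Introduction}\label{sec:intro}

Control and inference traffic needs a guaranteed rate together with a deadline for every packet. In a wireless network the two requirements compete. Interference forces links to take turns, a turn is used well only if it carries a full load, and a packet may have to wait for a turn at every hop. Without deadlines the achievable rates are well understood, and under primary interference they can be computed in polynomial time~\cite{hajek}. Much less is known about which rates and deadlines can be achieved together.

Our starting point is the work of Jones and Modiano~\cite{jones}. For a solitary flow on $L$ hops under $\phi$-hop interference, they show that activating links in route order gives the optimal delay $L+\phi$, so the flow waits for its turn only once. For many flows they bound the time $k_e$ between activations of each link $e$, and require the sum of the $k_e$ along each route to be at most the deadline. This leads to a generalized pinwheel problem, which they solve heuristically, and which they also apply to backhaul networks~\cite{backhaul}. Their simulations show tight deadlines at nearly full throughput. They suggest that their conditions are close to necessary, and they leave routing as future work. An earlier approach optimizes the order of activations within a frame~\cite{djukic}. On general topologies, neither approach guarantees deadlines close to the best achievable.

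If each transmission carries a packet of one flow, much stronger results are known. Random initial delays make congestion and route length add rather than multiply~\cite{lmr}, also under geometric interference~\cite{kumar04}, and wired sessions can be given delay proportional to their hop count plus the inverse of their packet rate~\cite{andrews}. In the model of~\cite{jones}, however, a flow may take far longer than its deadline to fill one transmission. Many such flows must share each transmission, and they part ways at the next node. This is the difficulty we address.

Sharing has been studied in two other settings. Multicommodity multicast in the telephone model~\cite{nikzad,iglesias} asks for a one-time schedule under primary interference with unlimited link capacity, so it has no notion of throughput. Hop-constrained and buy-at-bulk network design~\cite{hhz,chekuri,gholami} minimize a single total cost, now within a logarithmic factor~\cite{gholami}, and do not produce a schedule. Closest to our main technical step are low-step flow emulators and shortcuts~\cite{hhlrs,hjlsw}, which reroute flows in few steps while allowing a superconstant loss in congestion. We need that loss to be $1+\eps$, and we need the steps to be shared by enough traffic to fill transmissions.

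In this paper we show that all flows can come close to the solitary-flow behavior at the same time, at almost no cost in throughput. We collect traffic into trains, each of which crosses a path without stopping, and we reroute the flows so that each changes trains only a few times. Our model differs from~\cite{jones} in three ways. Links are bidirectional and have comparable capacities, flows may be split and rerouted, and slice widths may change from slot to slot. The results are as follows.

\begin{itemize}
\item In Section~\ref{sec:feas}, we give necessary conditions that involve only hop counts and average activation rates. Our main result, Theorem~\ref{th:main}, states that for given routes and primary interference they are sufficient, after rerouting, up to a factor $1-\eps$ in rate and $(\log n)^{O(\log\log n)}$ in deadline. Neither factor depends on the number of flows, their rates, their deadlines or the node degrees. Other conflict graphs cost a further factor equal to their inductive independence number $\rho$.
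\item In the same section we treat flows without given routes. Theorem~\ref{th:joint} comes within $O(\rho\log n)$ in rate and $O(\rho\log^4 n)$ in deadline of every routing and scheduling policy. We also show that Theorem~\ref{th:main} needs rerouting, needs an unbounded deadline factor and, under a standard complexity assumption, needs routes to start from.
\item In Section~\ref{sec:alg}, we give the algorithms. The main step bundles almost all traffic into shared trunks while raising the load of each link by only a small fraction.
\end{itemize}

Several tools are borrowed. We use exponential link prices~\cite{aspnes,garg}, lengths that mix price with hop count~\cite{hhz}, random delays~\cite{lmr}, and interference constraints based on a link ordering~\cite{kumar05}. Our line selection builds on greedy spanners~\cite{althofer} over nets that are grown online, as in~\cite{gupta}. Our trunk selection uses the doubly exponential thresholds of near-additive spanners and emulators~\cite{elkin,thorup}.

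\section{Preliminaries}\label{sec:model}

\subsection{System Model}

The network is an undirected simple graph $G=(V,E)$ with $n$ nodes and $m$ links. Time is slotted. In a slot where link $e$ is active, it carries up to $c_e$ units of traffic in one of its two directions. We write $c=\min_e c_e$ and assume that $c_e\le\kappa c$ for all $e$.

Interference is described by a conflict graph on $E$. The links active in a slot must form an independent set of this graph, and $\Lambda$ denotes the convex hull of the indicator vectors of these sets. Under \emph{primary interference} two links conflict when they share a node. Under \emph{total interference} all links conflict.

The input includes an ordering of the links. Let $N(e)$ consist of $e$ and the earlier links that conflict with it, and let $\rho\le m$ be a given bound on the size of an independent set within any $N(e)$. The smallest possible $\rho$ is the \emph{inductive independence number}. We can take $\rho=2$ for primary interference, and $\rho=1$ for total interference or for $\phi$-hop interference on a line. For $\phi$-hop interference on a unit disk graph, $\rho$ is bounded by a constant~\cite{sharma}.

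Each flow $f_i\in\mathcal F$ has a source $s_i$, a destination $d_i\ne s_i$, a rational rate $\lambda_i>0$ and an integer deadline $\tau_i$. An amount $\lambda_i$ of fluid arrives at $s_i$ at the start of every slot up to a horizon $T$. Traffic crosses at most one link per slot, may wait at nodes, and is not coded.

\subsection{Policy Structure}

A policy chooses the active links in each slot and the traffic that they carry. It is \emph{cyclic} if the activations and the slice given to each flow in each activation repeat periodically. The policies we construct are cyclic, while those we compare against are arbitrary.

\begin{framed}
\begin{defn}
A policy supports $\mathcal F$ if, for every horizon $T$, all traffic of each $f_i$ that arrives in slot $t$ reaches $d_i$ by the end of slot $t+\tau_i-1$.
\end{defn}
\end{framed}

We will build long services out of shorter ones.

\begin{framed}
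\begin{lemma}\label{lem:chain}
Suppose that a policy supports flows $\mathcal F'$. Split each flow of $\mathcal F$ into subflows, and assign to each subflow a sequence of flows of $\mathcal F'$ leading from its source to its destination. If no flow of $\mathcal F'$ is assigned more than its rate, counting repetitions, then each subflow can be delivered within the sum of the deadlines in its sequence.
\end{lemma}
\end{framed}

\begin{proof}
Hold traffic at the end of each flow in its sequence until the deadline of that flow has elapsed. The next flow then sees a time shift of the original constant-rate arrivals. Fill all unused arrivals of $\mathcal F'$ with dummy traffic.
\end{proof}

\section{General Feasibility}\label{sec:feas}

\subsection{Necessary Conditions}

Let $p_i$ be a probability distribution on simple paths from $s_i$ to $d_i$ with at most $\tau_i$ links, and let $p_i(e)$ be the probability that the path uses $e$. Consider the following linear conditions on these distributions and on activation rates $\mu_e\ge0$:
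\begin{align}
p_i(e)&\le\tau_i\mu_e, &&\forall\, f_i\in\mathcal F,\ e\in E,\label{c1}\\
\textstyle\sum_i\lambda_i\,p_i(e)&\le c_e\mu_e, &&\forall\, e\in E,\label{c2}\\
\textstyle\sum_{e'\in N(e)}\mu_{e'}&\le\rho, &&\forall\, e\in E.\label{c3}
\end{align}

\begin{framed}
\begin{lemma}\label{lem:nec}
If some policy supports $\mathcal F$, then \eqref{c1}--\eqref{c3} have a solution with $\mu\in\Lambda$. If the policy keeps each $f_i$ on a simple path $\mathcal T_i$, then
\begin{equation}\label{eq:routed}
|\mathcal T_i|\le\tau_i\ \text{ for all } i,\qquad \mu^0\in\Lambda,
\end{equation}
where $\mu^0_e=0$ on unused links, and otherwise
\[
\mu^0_e=\max\Big\{\sum_{i:e\in\mathcal T_i}\frac{\lambda_i}{c_e},\ \max_{i:e\in\mathcal T_i}\frac1{\tau_i}\Big\}.
\]
\end{lemma}
\end{framed}

\begin{proof}
Let traffic arrive for $T$ slots. Let $p_i$ be the distribution of the walks taken by the traffic of $f_i$, with loops erased. Let $T\mu_e$ be the number of activations of $e$ in the first $T+\max_i\tau_i$ slots. Each activation carries at most $c_e$, which gives \eqref{c2}. At most $\lambda_i\tau_i$ traffic of $f_i$ is in the network at any time, so $\lambda_iT\,p_i(e)\le\lambda_i\tau_i\,T\mu_e$, which is \eqref{c1}. Also $\mu\in(1+\max_i\tau_i/T)\Lambda$. Take a convergent subsequence as $T\to\infty$. Every point of $\Lambda$ satisfies \eqref{c3}. For fixed routes, \eqref{c1} and \eqref{c2} say that $\mu\ge\mu^0$, and $\Lambda$ is closed downward.
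\end{proof}

\subsection{Sufficiency}

Condition \eqref{eq:routed} says nothing about the order or spacing of activations. A link may be active only once per deadline, even on a route whose hop count equals the deadline. Nevertheless, the condition nearly determines what can be achieved. Let $\rho^*=1$ under primary interference, and $\rho^*=\rho$ otherwise.

\begin{framed}
\begin{theorem}\label{th:main}
Fix $\eps\in(0,1)$ and $\kappa\ge1$. Given simple routes that satisfy \eqref{eq:routed}, one can find in expected polynomial time a cyclic policy, which may split and reroute flows, that supports rates
\[
(1-\eps)\,\lambda_i/\rho^*
\]
with deadlines
\[
\rho^*\,(\log n)^{O(\log\log n)}\,\tau_i .
\]
The implied constant depends only on $\eps$ and $\kappa$.
\end{theorem}
\end{framed}

By Lemma~\ref{lem:nec}, the theorem applies whenever any policy supports $\mathcal F$ on the given routes. This includes every policy with fixed slice widths. The second result needs no routes, and it serves as a subroutine for the first.

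\begin{framed}
\begin{theorem}\label{th:joint}
Let $1\le q\le\lceil\log_2n\rceil$ be an integer. A deterministic polynomial-time algorithm either reports correctly that \eqref{c1}--\eqref{c3} have no solution, so that no policy supports $\mathcal F$, or returns a cyclic policy that supports rates $\lambda_i/\sigma$ with deadlines $\alpha\tau_i$, where
\[
\sigma=O(\kappa\rho q),\qquad \alpha=O(\rho\,q\,n^{1/q}\log^3n).
\]
\end{theorem}
\end{framed}

For constant $\kappa$ and $\rho$, the choice $q=\lceil\log_2n\rceil$ shows that a linear program describes the entire rate--deadline region up to factors $O(\log n)$ and $O(\log^4n)$. Both theorems are proved in Section~\ref{sec:alg}.

\subsection{Limits on Feasibility}

The sufficient conditions of~\cite{jones} can be far from necessary. On a line of $L$ links under total interference, inter-scheduling times satisfy $\sum_e1/k_e\le1$. Hence $\sum_ek_e\ge L^2$, while the optimal deadline is $2L-1$. In this example a better order of activations closes the gap. With many flows, no order may be good enough.

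\begin{framed}
\begin{observation}
Under primary interference with equal capacities, there are instances satisfying \eqref{eq:routed} in which, at any positive rates,
\begin{enumerate}
\item[(a)] every policy on the given routes exceeds some deadline by a factor $\Omega(n)$, and others in which
\item[(b)] every policy exceeds some deadline by a factor $\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{observation}
\end{framed}

\begin{proof}
(a) Take the complete graph with $n$ even. Place a flow of very small rate and deadline $n-1$ on every simple path with $n/2$ links. The graph is a union of $n-1$ matchings, so \eqref{eq:routed} holds. Given a schedule, build a route one hop at a time. The current node has at least $n/2$ unvisited neighbors. The link to one of them is idle for the first $n/2-1$ slots in which the traffic could leave, and we choose that link. The resulting flow has delay at least $n^2/4$.

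(b) We use a standard example for telephone broadcast~\cite{iglesias}. In the complete $d$-ary tree of depth $d$, send a flow of very small rate and deadline $d+1$ from the root to each leaf. The tree is a union of $d+1$ matchings. Each node needs $d$ slots to reach all its children, so some leaf waits $d^2$ slots.
\end{proof}

The factor $1-\eps$ in Theorem~\ref{th:main} also depends on having routes to start from.

\begin{framed}
\begin{theorem}\label{th:hard}
Fix $1\le\sigma<5/3$ and $\xi\in(0,1)$, and let $\alpha=2^{(\log n)^{1-\xi}}$. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm distinguishes instances where some policy supports $\mathcal F$ from instances where no policy supports rates $\lambda_i/\sigma$ with deadlines $\alpha\tau_i$. This holds under total interference with equal capacities.
\end{theorem}
\end{framed}

\begin{proof}
See Appendix~\ref{app:hard}.
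\end{proof}

\section{Algorithm Design}\label{sec:alg}

We group slots into \emph{rounds} of $O(\log n)$ slots. A \emph{train} moves along a path at one link per round. Suppose that a train leaves every $p$ slots, takes all the traffic that has arrived for it, and finishes within $p$ slots. It then serves a constant-rate flow with deadline $2p$. By Lemma~\ref{lem:chain}, our task is to choose the paths so that each flow rides few trains and the trains do not overload the network.

We first round the deadlines. The \emph{class} $h_i$ of $f_i$ is the smallest power of two that is at least $\min\{\tau_i,n^3\}$. Thus $h_i<2\tau_i$ and $h_i<2n^3$, and a simple path with at most $\tau_i$ links has at most $h_i$ links. If we add $n^{-3}$ to every $\mu_e$ in a solution of \eqref{c1}--\eqref{c3}, then \eqref{c2} still holds and
\begin{equation}\label{eq:rounded}
p_i(e)\le h_i\mu_e,\qquad \textstyle\sum_{e'\in N(e)}\mu_{e'}\le2\rho .
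\end{equation}

\subsection{Line Selection}\label{sec:lines}

This subsection gives the routing for Theorem~\ref{th:joint}. After dividing all rates by $\kappa$, we may assume that $c_e=c$ for all $e$. Set
\begin{align*}
R&=\lceil\log_2n\rceil, & J&=6R+3,\\
B&=\lceil480\rho Jn^{1/q}\rceil, & M&=14R+\lceil\log_2B\rceil,\\
A&=BM, & \sigma&=2560\rho qM/R .
\end{align*}
Since $B$ is polynomial in $n$, we have $M=O(R)$ and $\sigma=O(\rho q)$.

A \emph{line} of class $h$ is a simple path with at most $10h$ links. It can be ridden in either direction, and it has a \emph{budget} $c/(Ah)$ on the total rate assigned to it. The \emph{load} $L_e$ is the sum of $|P\cap N(e)|/h$ over all lines $P$, where $h$ is the class of $P$.

The algorithm maintains weights $y_e$, initially $1$, and their sum $\Phi$. The \emph{price} of a link is $w_e=\sum_{e':\,e\in N(e')}y_{e'}$, so $1\le w_e\le\Phi$. For $0\le j\le J$, let $\theta_j=2^j/(8n^3)$, and let $\dist_j$ be the distance under the current lengths
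\[
\ell_j(e)=1+w_e/\theta_j .
\]

There are $R$ passes, and the weights carry over between them. Each pass starts with empty sets of \emph{hubs} $H_0,\dots,H_J$ and with no \emph{open} lines. It splits a rate $\lambda_i/(\sigma R)$ of each flow into subflows of rate at most $c/(2Ah_i)$, and treats the subflows in nondecreasing order of class. A subflow of class $h$ from $s$ to $d$ is treated as follows.

\begin{enumerate}
\item Let $j^*$ be the least $j$ with $\dist_j(s,d)\le2h$.
\item For $v=s$ and then $v=d$, and for each $j<j^*$, let $u_j(v)$ be a hub of $H_j$ with $\dist_j(v,u_j(v))\le4h$. If there is none, add $v$ to $H_j$ and let $u_j(v)=v$.
\item Send the subflow through the nodes
\[
u_0(s),\dots,u_{j^*-1}(s),\,u_{j^*-1}(d),\dots,u_0(d).
\]
The leg between $u_{j-1}(v)$ and $u_j(v)$ has level $j$, and the middle leg has level $j^*$.
\item Treat the legs one at a time. If at most $2q-1$ open lines of level $j$, placed end to end, join the ends of a leg of level $j$, use a shortest such sequence. Otherwise open a line of level $j$ and class $h$ along an $\ell_j$-shortest path between the ends, and use it. After each leg, close every line that has reached half its budget.
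\item Multiply each $y_e$ by $1+\Delta L_e/B$, where $\Delta L_e$ is the load added for this subflow.
\end{enumerate}

Since $\ell_0(e)>4h$, we have $j^*\ge1$ and $u_0(v)=v$. Since $\dist_j\le\dist_{j-1}$, the ends of a leg of level $j$ are within $10h$ in $\dist_j$. A new line $P$ of level $j$ therefore satisfies
\begin{equation}\label{eq:linecost}
|P|\le10h,\qquad w(P)/h\le10\theta_j .
\end{equation}
The algorithm reports infeasibility if some $\lambda_i>cm\rho$, if $j^*$ does not exist, or if $\Phi$ more than doubles within a pass.

\begin{framed}
\begin{lemma}\label{lem:lines}
Line selection runs in polynomial time, and it does not report infeasibility if \eqref{c1}--\eqref{c3} have a solution. When it finishes, all budgets are respected, $L_e\le3BR$ for all $e$, and each subflow of $f_i$ rides at most $4qJ$ lines, all of class at most $h_i$.
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:lines}.
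\end{proof}

\subsection{Trunk Selection}\label{sec:trunks}

Line selection loses a logarithmic factor in rate because of its detours. For Theorem~\ref{th:main} we apply it only to a small part of the load. The rest travels on \emph{trunks}, which are pieces of the given routes. Traffic reaches a trunk and leaves it along \emph{connectors}.

\begin{framed}
\begin{lemma}\label{lem:trunks}
Consider directed simple paths with at most $h$ links each in a graph $G'$. Let path $P$ have mass $x_P$, and let $u_e\ge\max\{1,\sum_{P\ni e}x_P\}$. Let $0<\eps\le1/10$, $\gamma\ge1$ and $U\ge\max\{\sum_eu_e,\gamma/\eps\}$. There are $\beta\ge1$ and $0<\delta\le\eps$, depending only on $\eps,\gamma,U$, with
\[
\beta,\ 1/\delta\ \le\ (\gamma\eps^{-1}\log U)^{O(\log\log U)},
\]
such that the mass of each path can be divided among walks with the same ends, each made of at most $\beta$ trunks and connectors, with the following properties.
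\begin{enumerate}
\item[(i)] Each trunk is a directed subpath of a given path and carries mass at most $\delta$. At most $(1+10\eps)u_e/\delta$ trunks use link $e$.
\item[(ii)] Each connector is a simple path of $G'$ with at most $\beta h$ links. The connectors that use $e$ carry total mass at most $2u_e/\gamma$.
\end{enumerate}
The walks can be found in time polynomial in the input size, $U$, $\beta$ and $1/\delta$.
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:trunks}.
\end{proof}

The proof repeatedly finds route segments whose first nodes are close and whose last nodes are close, and sends them all along the cheapest one. Distances are measured in prices, which rise as traffic is placed. A fixed set of meeting points would soon become expensive, so we choose the meeting points afresh for every trunk. What persists is a \emph{level} for each node, which can only fall as prices rise. Only $O(\log\log U)$ levels are needed, and this bounds the number of transfers.

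\subsection{Schedule Construction}

\begin{proof}[Proof of Theorem~\ref{th:joint}]
Run line selection and use rounds of $M$ slots. On each line of class $h$, one train makes a round trip every $Bh$ rounds. The trip takes at most $20h\le Bh$ rounds. The period is $Ah$ slots, so the budget ensures that the train carries at most $c$ and needs one slot per link.

Give the trains independent uniform offsets. Let $X_{e,t}$ be the number of trains on links of $N(e)$ in round $t$. This is a sum of independent indicators with mean $2L_e/B\le6R$, so $\mathbb E\,2^{X_{e,t}}\le \exp(6R)\le2^{9R}$. The timetable repeats within $2Bn^3$ rounds, so there are at most $Bn^5$ pairs $(e,t)$ to consider, and
\[
\mathbb E\sum_{e,t}2^{X_{e,t}}\le B\,2^{14R}\le2^M .
\]
Fix the offsets one at a time without increasing the conditional expectation, which is an explicit sum of products. Then $X_{e,t}\le M$ for all $e$ and $t$.

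Within a round, assign slots to transmissions greedily in link order. A transmission on $e$ conflicts with at most $M-1$ earlier ones, so $M$ slots suffice. By Lemmas~\ref{lem:chain} and~\ref{lem:lines}, the delay of $f_i$ is at most
\[
4qJ\cdot2Ah_i=O(\rho\,q\,n^{1/q}\log^3n)\,\tau_i .\qedhere
\]
\end{proof}

For primary interference we use two results on edge coloring. Suppose that a multigraph has degrees at most $x$, and that every set of $2j+1$ nodes spans at most $jx$ edges. Then its chromatic index $\chi'$ is at most $x+1$, by the Goldberg--Seymour theorem~\cite{cjz}. A coloring with at most $\chi'+O(\sqrt{\chi'})$ colors can be found in polynomial time~\cite{sanders}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We assume that $1/\eps\ge40$ is an integer and achieve rates $\psi\lambda_i$ with $\psi=(1-20\eps)/\rho^*$. Rescaling $\eps$ then gives the theorem. By adding isolated nodes, we may take $n$ larger than any constant that depends on $\eps$ and $\kappa$. Put $\mu_e=\mu_e^0+n^{-3}$. Then $\mu\in(1+\eps)\Lambda$, and $\mu_e\ge1/h_i$ for $e\in\mathcal T_i$.

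\emph{Routing.} Let $\sigma=O(\rho\log n)$ be the rate factor of Theorem~\ref{th:joint} for $q=\lceil\log_2n\rceil$, and set $\gamma=\lceil6\sigma/(\rho^*\eps)\rceil=O(\log n)$. Apply Lemma~\ref{lem:trunks} to each class $h$, in the subgraph formed by the routes of that class. One unit of mass stands for rate $\eps c/h$, and $u_e$ is one plus the mass on $e$. Since $\mu^0_e\le1$, we have $u_e\le1+2\kappa n^3/\eps$, and we can take $U=n^8$. Hence $\beta$ and $1/\delta$ are $(\log n)^{O(\log\log n)}$.

The classes that use $e$ are distinct powers of two with $1/h\le\mu_e$. Summing over them,
\[
\sum_h\frac{\eps c}{h}\,u^{(h)}_e\le c_e\mu_e+2\eps c\mu_e\le(1+2\eps)c_e\mu_e .
\]
Give each trunk of class $h$ the nominal rate $\delta\eps c/h$, and give each connector the nominal rate that its mass stands for. On link $e$, the nominal trunk rates sum to at most $(1+14\eps)c_e\mu_e$, and the nominal connector rates sum to at most $3c_e\mu_e/\gamma$. We will serve every trunk and connector at $\psi$ times its nominal rate.

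\emph{Connectors.} Regard a connector of class $h$ and nominal rate $b$ as a flow with rate $\gamma b/6$ and deadline $2\beta h$. These flows satisfy \eqref{c1}--\eqref{c3} on their own paths, with activation rates $\mu/2\in\Lambda$. Theorem~\ref{th:joint} gives a policy that supports the rates $\gamma b/(6\sigma)\ge\psi b/\eps$. Run it in every $(1/\eps)$-th slot, batching the arrivals in between. Each connector is then served at rate $\psi b$ with deadline $O(\rho\beta\log^4n)\,h$.

\emph{Trunks.} Use rounds of $M$ slots, where $M=\Theta(\log n)$ is now a sufficiently large multiple of $1/\eps$. Each round has $(1-\eps)M$ slots left for trunks. Split each trunk into $M$ copies of equal rate, and let $Q=\lceil\kappa/(\psi\delta\eps^2)\rceil$. On each copy of class $h$, a one-way train leaves every $Qh$ rounds, with an independent uniform offset. It finishes within $h$ rounds and carries
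\[
S=\frac{\psi\delta\eps c}{hM}\cdot QhM=\psi\delta\eps cQ\in[\kappa c/\eps,\ 2\kappa c/\eps].
\]
On link $e$ it needs $\lceil S/c_e\rceil\le(1+\eps)S/c_e\le3\kappa/\eps$ slots.

Let $z_e$ be the number of slots needed on $e$ in a given round. Then $\mathbb Ez_e\le(1+\eps)(1+14\eps)\psi M\mu_e$, and so
\[
\mathbb Ez\in(M_0/\rho^*)\Lambda,\qquad M_0=\exp(-4\eps)M .
\]
For a general conflict graph, the sum of $z$ over each $N(e)$ thus has mean at most $M_0$. Under primary interference, the sum over the links at a node has mean at most $M_0$, and the sum over the links within $2j+1$ nodes has mean at most $jM_0$.

Each of these sums has independent terms in $[0,3\kappa/\eps]$, one for each copy. By the Chernoff bound, a sum with mean at most $jM_0$ exceeds $(1+\eps)jM_0$ with probability at most $\exp(-\eps^3jM_0/(9\kappa))$. There are at most $n^{3j}$ node sets of size $2j+1$, and the timetable repeats within $2Qn^3=n^{O(1)}$ rounds. So with probability at least $1/2$, no sum in any round exceeds its bound.

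In that event, since $(1+\eps)M_0\le(1-2\eps)M$, greedy assignment in link order fits each round into $(1-2\eps)M$ slots for a general conflict graph. Under primary interference, edge coloring fits it into $(1-2\eps)M+O(\sqrt M)\le(1-\eps)M$ slots. If some round does not fit, we draw new offsets. Each trunk is served with deadline $2QMh$.

Every walk of $f_i$ has at most $\beta$ parts, and $\rho\le2\rho^*$. By Lemma~\ref{lem:chain}, its delay is at most
\[
\beta\cdot O(QM+\rho\beta\log^4n)\,h_i=\rho^*(\log n)^{O(\log\log n)}\tau_i .\qedhere
\]
\end{proof}

\section{Conclusion}

We showed that hop counts and average activation rates nearly determine which service guarantees are possible under primary interference, provided that links are bidirectional with comparable capacities, flows can be rerouted, and slices can vary by slot. Any guarantee that is feasible on given routes can then be met efficiently with a $1-\eps$ fraction of the throughput and a deadline factor $(\log n)^{O(\log\log n)}$. For the conditions \eqref{eq:routed}, that factor cannot be reduced below $\Omega(\log n/\log\log n)$. It remains open whether a polylogarithmic factor suffices for fixed $\eps$, and what can be guaranteed with fixed slice widths or widely different capacities. Our bounds are asymptotic, and we have not optimized the constants.

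\appendix

\subsection{Proof of Lemma~\ref{lem:lines}}\label{app:lines}

The test $\lambda_i\le cm\rho$ keeps the number of subflows polynomial, and each step is a shortest-path computation. A subflow has fewer than $2J$ legs and rides at most $2q-1$ lines per leg. By the order of processing, these lines have class at most $h_i$. The rate of the subflow is therefore at most half the budget of each, and no budget is exceeded.

By \eqref{eq:linecost}, one subflow adds load $\Delta L_e\le20J\le B$. Since $1+x\ge2^x$ on $[0,1]$, we have $y_e\ge2^{L_e/B}$. As long as the algorithm has not stopped, $\Phi\le m2^R\le n^3$. This gives $L_e\le3BR$.

Now let $(p,\mu)$ satisfy \eqref{c2} and \eqref{eq:rounded}, obtained from a solution of \eqref{c1}--\eqref{c3}. Summing the original \eqref{c2} over all links gives $\lambda_i\le cm\rho$. Since $w_e\le n^3\le\theta_J$, we have $\ell_J\le2$, so $j^*$ exists. It remains to show that $\Phi$ does not double within a pass.

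Consider a pass just after Step 5 for some subflow, and let $\Phi_0$ be the potential at its start. Define the \emph{cost} of a line as $w(P)/h$ at the time it was opened. By Step 5, $\Phi-\Phi_0$ is $1/B$ times the total cost of the lines opened in this pass. With the current prices, set
\[
W=\sum_ew_e\mu_e=\sum_ey_e\sum_{e'\in N(e)}\mu_{e'}\le2\rho\Phi .
\]

\emph{Hubs.} We claim that $\theta_j|H_j|\le W$. Let $h_v$ be the class of the subflow that created $v\in H_j$. At that time, the other end of the subflow was farther than $2h_v$ from $v$ in $\dist_j$, and each earlier hub $u$ was farther than $4h_v\ge2h_u+2h_v$. Prices only rise, so both facts still hold. For a node $z$ and a link $e=\{z,z'\}$, define
\begin{align*}
g_v(z)&=\max\{0,\,2h_v-\dist_j(v,z)\},\\
a_{v,e}&=|g_v(z)-g_v(z')|/\ell_j(e).
\end{align*}
The triangle inequality gives $a_{v,e}\le1$. At most one $g_v$ is positive at any node. If $g_u(z)$ and $g_v(z')$ are both positive with $u\ne v$, then their sum is less than
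\[
\dist_j(u,v)-\dist_j(u,z)-\dist_j(v,z')\le\ell_j(e).
\]
Hence $\sum_va_{v,e}\le1$ for every link.

Let $f_i$ be the flow that created $v$. Along any path $P$ in the support of $p_i$, the function $g_v$ changes by $2h_v$, so $\sum_{e\in P}a_{v,e}(1+w_e/\theta_j)\ge2h_v$. Since $|P|\le h_v$, it follows that $\sum_{e\in P}a_{v,e}w_e\ge h_v\theta_j$. Averaging over $P$ and using \eqref{eq:rounded} gives $\sum_ea_{v,e}w_e\mu_e\ge\theta_j$. Summing over $v$ proves the claim.

\emph{Open lines.} The open lines of level $j$ form a graph on $H_{j-1}\cup H_j$ with no cycle of length at most $2q$. Such a graph on $\nu\le n$ vertices has at most $\nu(n^{1/q}+1)\le2\nu n^{1/q}$ edges. Otherwise it has a subgraph of minimum degree above $n^{1/q}+1$, in which a breadth-first search to depth $q$ finds more than $n$ vertices. By \eqref{eq:linecost}, the open lines have total cost at most
\[
\sum_{j=1}^J20\,\theta_jn^{1/q}\big(|H_{j-1}|+|H_j|\big)\le60Jn^{1/q}W .
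\]

\emph{Closed lines.} A closed line of level $j$ and class $h$ carries rate at least $c/(2Ah)$, and its riders have class at least $h$. Its cost is therefore covered if each ride by a subflow of $f_i$ with rate $b$ pays $20A\theta_jh_ib/c$. A subflow takes at most $4q$ rides per level, and $\sum_{j\le j^*}\theta_j\le4\theta_{j^*-1}$. So it pays at most $320qA\,\theta_{j^*-1}h_i\,b/c$ in total.

By the choice of $j^*$, every path from $s_i$ to $d_i$ with at most $h_i$ links has price above $\theta_{j^*-1}h_i$. Thus $\theta_{j^*-1}h_i\le\sum_ew_ep_i(e)$. The subflows of $f_i$ in this pass have total rate at most $\lambda_i/(\sigma R)$. By \eqref{c2}, the closed lines have total cost at most $320qAW/(\sigma R)$.

Combining the two bounds,
\[
\Phi-\Phi_0\le\Big(60Jn^{1/q}+\frac{320qA}{\sigma R}\Big)\frac{2\rho\Phi}{B}\le\frac\Phi4+\frac\Phi4 ,
\]
so $\Phi\le2\Phi_0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:trunks}}\label{app:trunks}

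\emph{Parameters.} Let $V_j=2^{2^j-1}$, so that $V_0=1$ and $V_{j+1}=2V_j^2$. Let $k\ge0$ be the least integer for which
\[
K=\lceil192(k+1)\gamma/\eps\rceil,\qquad\beta=K^{k+1}
\]
satisfy $V_{k+1}>2\beta U^2$. Since $K\le193(k+1)U$, we have $k=O(\log\log U)$. Set
\[
\zeta=\frac{\eps}{2\gamma\beta},\quad Z=\Big\lceil\frac{\ln U}{\eps\zeta}\Big\rceil,\quad
\delta_0=\frac{\eps}{12(k+1)\gamma\beta\lceil\log_2U\rceil},
\]
and $\delta=\delta_0/Z$. These values obey the stated bounds.

We make $Z$ passes. Each pass routes the full mass of every path, and at the end we divide all masses by $Z$. Besides trunks and connectors, a pass uses \emph{single hops} over one link.

In this proof, a trunk or single hop of mass $x$ adds $x$ to the load $L_e$ of each of its links, and a connector adds $\gamma x$. We keep weights $y_e$, initially $1$, prices $w_e=y_e/u_e$, and the potential $\Phi=\sum_ey_e=\sum_ew_eu_e$. When load $\Delta L$ is \emph{charged}, each $y_e$ is multiplied by $1+\zeta\Delta L_e/u_e$. This raises $\Phi$ by exactly $\zeta\sum_ew_e\Delta L_e$.

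\emph{Scales and levels.} Let $\bar w$ and $\bar\Phi$ be the values at the start of a pass. Call a path \emph{cheap} if $\bar w(P)\le\eps\bar\Phi/(\gamma U)$. Each cheap path becomes a single connector. The \emph{scale} of any other path is the power of two $D$ with $D/2<\bar w(P)\le D$. Since $\bar\Phi/U^2<D<2\bar\Phi$, there are at most $3\log_2U$ scales, and we treat them one after another.

Fix a scale $D$, and let $r=D/\beta$ and $r_j=3K^jr$. Distances and closed balls $\mathcal B(v,\cdot)$ in $G'$ refer to the \emph{current} lengths $w_e+r/h$. Give each node the volume $\sum_{e\ni v}\bar w_e/r$, which does not change while this scale is treated. Because $u_e\ge1$, the total volume is at most
\begin{equation}\label{eq:vol}
2\bar\Phi/r<2\beta U^2<V_{k+1}.
\end{equation}
The \emph{level} of $v$ is the largest $j\ge0$ with $\vol\mathcal B(v,r_j)\ge V_j$, or $-1$ if there is none. Levels are at most $k$ by \eqref{eq:vol}. They never increase, since balls only shrink.

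A path of this scale is \emph{spoiled} once $w(P)>\bar w(P)+r$. On an unspoiled path, the current length of any subpath exceeds its $\bar w$-price by at most $2r$.

Every node $v$ of an unspoiled path has level at least $0$. Indeed $\bar w(P)>2r$, so we can walk from $v$ along $P$, in one of the two directions, until the $\bar w$-price first reaches $r$. The nodes before the last one are within distance $3r=r_0$ of $v$, and their volumes sum to at least $1$.

\emph{Stages.} We run stages $j=k,k-1,\dots,0$. Each stage removes intervals of consecutive nodes from the paths, and spoiled paths take no further part. We maintain the invariant that, at the start of stage $j$, all remaining nodes of unspoiled paths have level at most $j$.

The \emph{position} of a node on $P$ is the $\bar w$-price of the prefix ending there. At the start of stage $j$, divide the remaining nodes of each path into \emph{windows}. These are the maximal intervals of remaining nodes on which $\lfloor\text{position}/(K^{j+1}r)\rfloor$ is constant. The \emph{segment} of a window is the interval from its first to its last node of current level $j$, if it has such a node. Stage $j$ repeats the following steps.

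\begin{enumerate}
\item Choose a maximal set $Y$ of nodes of level $j$ with pairwise distances greater than $2r_j$. Assign each node of level $j$ to a member of $Y$ within $2r_j$. The \emph{type} of a segment is the ordered pair assigned to its first and last nodes.
\item Consider the segments of the windows, on unspoiled paths, from which nothing has yet been removed. If no type has total mass at least $\delta_0$, remove all these segments, make each a connector along itself, and end the stage. Call them \emph{leftovers}.
\item Otherwise take segments of one type with total mass exactly $\delta_0$, splitting one path into two copies if needed. Make the one of least current price a trunk. Replace each chosen segment by a shortest path to the start of the trunk, the trunk, and a shortest path from its end. The two shortest paths are connectors, each of length at most $4r_j$. Remove the chosen segments and charge the new load.
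\end{enumerate}

When a segment is removed, the other nodes of its window have level below $j$, and this remains true. The same holds for a window with no segment when the stage ends. So the invariant is maintained, and after stage $0$ no node of an unspoiled path remains.

Each maximal remaining interval of a spoiled path becomes a connector along itself. The links between consecutive intervals of a path become single hops. At the end of the pass we charge, in one update, all single hops and all connectors that come from cheap paths, leftovers and spoiled paths. Parts without links are discarded.

\emph{Number of parts.} Follow one copy of a path through the pass, and let $\omega_j$ be its number of windows in stage $j$. Positions lie in $[0,K^{k+1}r]$, and each window loses at most one segment. Hence
\[
\omega_j\le K^{k-j}+1+\sum_{j'>j}\omega_{j'} ,
\]
and downward induction gives $\omega_j\le4K^{k-j}$. The copy loses at most $5K^k$ segments, so it is divided into at most $11K^k$ intervals. Its walk has at most $44K^k\le\beta$ parts. Every link has length at least $r/h$, so a connector from Step 3 has at most $12K^kh\le\beta h$ links.

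Each use of Step 3 removes mass $\delta_0$, and the total mass of the paths is at most $U$. A pass therefore uses Step 3 at most $\beta U/\delta_0$ times, which gives the running time.

\emph{Number of types.} The balls $\mathcal B(v,r_j)$ with $v\in Y$ are disjoint, and each has volume at least $V_j$. By \eqref{eq:vol}, $|Y|\le2\bar\Phi/(rV_j)$. A segment on an unspoiled path has current length at most $K^{j+1}r+2r$. If its type is $(v,v')$, then $\mathcal B(v',r_j)$ lies within distance
\[
5r_j+K^{j+1}r+2r\le r_{j+1}
\]
of $v$. Since $v$ has level exactly $j$, we have $\vol\mathcal B(v,r_{j+1})<V_{j+1}$. So each $v$ is paired with at most $V_{j+1}/V_j=2V_j$ nodes $v'$, and there are at most $4\bar\Phi/r$ types.

\emph{Growth of the potential.} Let $\Phi=\bar\Phi+\Delta$ at the end of the pass. Since $\sum_{P\ni e}x_P\le u_e$, the final prices satisfy
\begin{equation}\label{eq:growth}
\sum_Px_P\bar w(P)\le\bar\Phi,\quad\sum_Px_P\big(w(P)-\bar w(P)\big)\le\Delta .
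\end{equation}
We bound the sum of mass times price, at the time of charging, for three kinds of parts.

First, a trunk costs no more than the segments it replaces. These segments and the single hops are link-disjoint within each path. By \eqref{eq:growth}, trunks and single hops together cost at most $\bar\Phi+\Delta$.

Second, the connectors from Step 3 cost, per unit mass of $P$, at most
\[
\sum_{j=0}^k8r_j\,\omega_j\le\frac{96(k+1)D}{K}\le\frac{\eps}{\gamma}\,\bar w(P).
\]
Their total cost is at most $\eps\bar\Phi/\gamma$.

Third, the other connectors are link-disjoint subpaths of their own paths. By \eqref{eq:growth}, they cost at most $\Delta$ more than they do at the prices $\bar w$. At those prices we have the following bounds.
\begin{itemize}
\item Cheap paths have total mass at most $U$, so they cost at most $\eps\bar\Phi/\gamma$.
\item The leftovers of one stage have mass at most $4\delta_0\bar\Phi/r$ and price at most $D=\beta r$ each. Over all stages and scales they cost at most $12(k+1)\delta_0\beta\bar\Phi\log_2U\le\eps\bar\Phi/\gamma$.
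\item A spoiled path has $\bar w(P)\le\beta r<\beta(w(P)-\bar w(P))$, so spoiled paths cost at most $\beta\Delta$.
\end{itemize}
Connectors are charged $\gamma$ times their mass. Therefore
\[
\Delta\le\zeta\big[(1+3\eps)\bar\Phi+(1+\gamma+\gamma\beta)\Delta\big]\le\zeta(1+3\eps)\bar\Phi+\eps\Delta ,
\]
and a pass multiplies $\Phi$ by at most $1+\zeta(1+3\eps)/(1-\eps)$.

\emph{Final loads.} Every update has $\Delta L_e\le3\gamma u_e$, so $\zeta\Delta L_e/u_e\le\eps$. We have $1+x\ge\exp((1-\eps)x)$ on $[0,\eps]$, and initially $\Phi\le U$. After $Z$ passes,
\[
\exp\Big(\frac{(1-\eps)\zeta L_e}{u_e}\Big)\le y_e\le U\exp\Big(\frac{Z\zeta(1+3\eps)}{1-\eps}\Big).
\]
By the choice of $Z$,
\[
\frac{L_e}{Zu_e}\le\frac{1+4\eps}{(1-\eps)^2}\le1+8\eps .
\]

Divide all masses by $Z$. The connectors on $e$ now carry mass at most $(1+8\eps)u_e/\gamma$, which proves (ii). Each trunk carries exactly $\delta$. On each link and in each direction, group the single hops into one-link trunks of mass $\delta$, of which at most one is not full. At most $(1+8\eps)u_e/\delta+2\le(1+10\eps)u_e/\delta$ trunks then use $e$, which proves (i). \hfill$\square$

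\subsection{Proof of Theorem~\ref{th:hard}}\label{app:hard}

The reduction follows the pattern of those for spanners~\cite{kortsarz}. A Label Cover instance has a simple biregular bipartite graph with sides $X$ and $Y$, a set of labels for each vertex, and a set of allowed label pairs for each edge. For every fixed $\xi'>0$, unless NP has quasi-polynomial algorithms, no polynomial-time algorithm distinguishes instances of size $\nu$ in which some labeling satisfies all edges from those in which no labeling satisfies a fraction $2^{-(\log\nu)^{1-\xi'}}$~\cite{raz,feige}.

Create a node for each vertex and each of its labels, and join two such nodes when they form an allowed pair on an edge. Give each vertex of $X$ a group of $|Y|$ terminals, and each vertex of $Y$ a group of $|X|$ terminals. Join each terminal to all label nodes of its vertex. Each side has $Z=|X||Y|$ terminals, and the instance has at most $Z$ edges. All links have capacity $1$ and conflict with each other.

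Fix $\eps,\eta>0$ with $3\sigma/(1-\eps)<5-2\eta$. For each edge $(x,y)$, create a flow from every terminal of $x$ to every terminal of $y$. The flows have equal rates summing to $(1-\eps)/3$. Their deadline is $\tau=2F$, where $F=\lceil3Z/\eps\rceil$.

Suppose that a labeling satisfies all edges. Route each flow over three links through the chosen label nodes, which uses at most $3Z$ links in all. The traffic of $F$ slots can cross the three layers in order within $(1-\eps)F+3Z\le F$ slots. Serving each frame's arrivals in the next frame supports $\mathcal F$.

Conversely, suppose that a policy supports rates $\lambda_i/\sigma$ with deadline $\alpha\tau$. At most one unit of traffic moves in each slot, so over a long horizon the mean hop count is below $5-2\eta$. The network is bipartite, and every walk of a flow has either three links or at least five. Thus a fraction at least $\eta$ of the traffic uses three links, and the same is true of the traffic arriving in some single slot $t$.

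Consider the at most $\alpha\tau$ links that are active in the $\alpha\tau$ slots starting at $t$. They contain three-link paths for a fraction at least $\eta$ of the flows. Let the \emph{list} of a terminal be the labels joined to it by these links. Fewer than $\eta Z/2$ terminals have lists longer than $\ell=2\alpha\tau/(\eta Z)=O(\alpha)$. By biregularity, each terminal belongs to a $1/Z$ fraction of the flows. So for a fraction at least $\eta/2$ of the flows, both lists have size at most $\ell$ and contain an allowed pair.

For each vertex, choose a random terminal in its group and then a random label from that terminal's list, or any label if the list is empty. The expected fraction of satisfied edges is at least $\eta/(2\ell^2)=\Omega(\alpha^{-2})$. Since $n$ is polynomial in $\nu$, this exceeds $2^{-(\log\nu)^{1-\xi/2}}$ for large $\nu$. Taking $\xi'=\xi/2$ completes the proof. \hfill$\square$

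\end{document}
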